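# Testing Dynamic Specification Using Recurrent Extreme Learning Machines of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

One hidden unit with random weights detects any misspecification of a conditional mean given finitely many regressors. We ask whether a recurrent network of fixed size can do the same for the mean given the entire past. We consider $k$ bounded inputs, contractive networks, and analytic activations of sigmoid or smooth rectifier type with bounded derivative. In this class, the answer is yes if and only if the activation is not an algebraic function.

For logistic or tanh activations, $k+5$ units detect each alternative for almost every choice of weights, however long its memory. Fewer than $k$ units cannot. For an algebraic activation and fixed $k$, the size needed to detect all dependence on $r$ lags has exact order $\sqrt r$. ReLU networks and linear state-space filters of fixed size also miss some alternatives.

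The positive result has two consequences. For stationary ergodic data satisfying standard regularity conditions, it gives a consistent chi-squared test of dynamic specification with no lag selection. It also shows that linear combinations of unconnected random networks of one fixed size uniformly approximate every fading memory functional.

**Key Words** Recurrent neural networks; Extreme learning machines; Martingale difference hypothesis; Consistent specification test; Universal approximation.

## 1 Introduction

Artificial neural networks (ANNs) provide a simple check on a forecasting model: add one hidden unit with random weights and see whether it is correlated with the forecast errors (White [21]). Bierens [3] and Stinchcombe and White [20] explain why this works. If the activation is analytic and not a polynomial, and the errors are predictable from bounded regressors, then almost every choice of weights gives a nonzero correlation. Cho and White [8] build on this property to seek a test that is easy to compute, has a chi-squared null distribution, and has power against arbitrary alternatives.

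This theory concerns a fixed list of regressors. A forecaster usually wants to know whether anything in the past predicts the errors. In one of the experiments of Cho and White [8, Section 6.1.2], an autoregression omits a relevant lag and still satisfies their null hypothesis.

A recurrent network is the natural way to use the whole past without choosing lags. Its state and weight vector have fixed finite dimension, however, while the past has infinite dimension. Existing universal approximation theorems let the network grow, so they do not say whether a fixed size is enough.

The goal of this study is to settle that question. We work with $k$ bounded inputs, contractive networks, and the analytic activations of Assumption A2 below. For feedforward networks, the dividing line is between polynomial and non-polynomial activations (Leshno, Lin, Pinkus, and Schocken [17]; Stinchcombe and White [20]). For recurrent networks of fixed size, we show that it is between *algebraic* and *transcendental* activations.

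For example, six tanh units with random weights detect, with probability one, any given predictability from the past of a bounded scalar series. If tanh is replaced by the similarly shaped $v/\sqrt{1+v^2}$, no fixed number of units does so, even with trained weights.

Section 2 describes the setting and earlier approaches. Section 3 gives the heuristic argument, Section 4 the formal results, and Section 5 some examples. Section 6 concludes. Proofs are in the Appendix.

## 2 The Data Generating Process (DGP) and Recurrent ANN Models

**Assumption A1 (DGP):** $\{(Y_t,X_t):t\in\mathbb Z\}$ is a random sequence, $Y_t$ is real and integrable, and $X_t$ takes values in a compact set $K\subset\mathbb R^k$.

Unbounded regressors can first be passed through a bounded one-to-one transformation, which leaves $\mathcal F_t:=\sigma(X_t,X_{t-1},\ldots)$ unchanged. For a specification $\Phi$ with parameter space $\Theta$, the hypotheses are

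$$\mathcal H_0:\ E[Y_t\mid\mathcal F_t]=\Phi(X_t,\theta)\ \text{a.s. for some }\theta\in\Theta,\qquad \mathcal H_1:\ \mathcal H_0\text{ is false}.$$

We use an Elman [11] network with $N$ units and weights $\delta:=(A,B,c)$,

$$H_t(\delta)=\Psi\big(AH_{t-1}(\delta)+BX_t+c\big),\tag{1}$$

where $\Psi$ acts on each coordinate. With random untrained weights, this is the echo state network of Jaeger [16], the recurrent counterpart of an extreme learning machine.

**Assumption A2 (Activation):** $\Psi$ is real analytic on $\mathbb R$, $\kappa:=\sup|\Psi'|<\infty$, and $\Psi$ has a finite limit at $-\infty$. In addition, either

(a) $\Psi$ has a different finite limit at $+\infty$, in which case $N_0:=k+5$; or

(b) $\Psi(v+1)-\Psi(v)$ has a nonzero limit as $v\to+\infty$, in which case $N_0:=k+7$.

We call $\Psi$ *algebraic* if $P(v,\Psi(v))\equiv0$ for a nonzero polynomial $P$, and *transcendental* otherwise. The logistic, tanh, probit, and arctangent functions are transcendental and satisfy (a). Softplus, GELU, and SiLU are transcendental and satisfy (b). The functions $v/\sqrt{1+v^2}$ and $v+\sqrt{1+v^2}$ are algebraic examples of the two cases.

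The weights range over the contractive region of Buehner and Young [7]:

$$\Delta_N:=\{(A,B,c):\ \kappa\|DAD^{-1}\|<1\text{ for some positive diagonal }D\},$$

where $\|\cdot\|$ is the spectral norm. This set is open and star-shaped, hence connected. It contains all weights with $\kappa\|A\|<1$, and all weights with $A$ triangular and $\kappa\max_i|A_{ii}|<1$. On $\Delta_N$, (1) has a unique bounded solution. We write $H_{t,1}$ for its first coordinate.

**Definition.** The $N$-unit network is *revealing* if, for every DGP satisfying A1 and every integrable $U$ such that $E[U\mid\mathcal F_t]$ is not almost surely zero, the set

$$\{\delta\in\Delta_N:\ E[UH_{t,1}(\delta)]=0\}$$

is Lebesgue null and nowhere dense. It is *$r$-revealing* if this holds whenever $E[U\mid X_t,\ldots,X_{t-r+1}]$ is not almost surely zero.

This is the generically comprehensively revealing property of [20], required for the whole past. The literature has treated the past in several ways.

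First, one can fix the number of lags (Domínguez and Lobato [10]) or examine all lags one at a time (Hong [15]; Escanciano and Velasco [12]). These tests can miss distant lags or interactions among lags.

Second, de Jong [9] obtains full consistency by giving every lag its own weight. The nuisance parameter is then infinite dimensional, and the index has no fixed-size recursion.

Third, Bierens [2] shows that one autoregressive index generically captures the whole past of a rational-valued series. This is the closest precursor of our result. It relies on a countable state space, and Theorem 2 shows that it cannot extend to continuous data.

Finally, Boyd and Chua [6], Grigoryeva and Ortega [14], and Gonon and Ortega [13] prove universal approximation theorems for recurrent systems. There the number of interacting units, or the number of states combined by a nonlinear readout, grows with the required accuracy. The recurrent goodness-of-fit test of Zhang, Zhou, Xie, and Zhu [23] assumes that a learned state summarizes the past. We need no such assumption.

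## 3 A Heuristic Introduction to the Test

Functions of linear indices $\sum_{j<r}w_jX_{t-j}$ detect all dependence on $r$ scalar lags exactly when the available vectors $w$ satisfy no common homogeneous polynomial equation (see Lin and Pinkus [18]). A low-dimensional family of vectors can meet this condition if it is transcendental.

Consider a recurrent unit that is weakly driven by its input. Its sensitivity to lag $j$ is a product of the derivatives $\Psi'$ along its recent trajectory. At a fixed point these derivatives are equal. The sensitivities are then geometric and satisfy equations such as $w_0w_3=w_1w_2$. Along a transient the derivatives differ. We show that, when $\Psi$ is transcendental, they satisfy no polynomial equation at all as the feedback weight and starting value vary.

A contractive network forgets its starting value, so the transient must be triggered by the data. We use a marker, as in the tower constructions of ergodic theory. One unit computes an index of the past. Others detect when the index enters a short interval, and then restart $k$ weakly driven units. Summing over the intervals of a fine partition places the restart at any desired lag.

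This construction uses extreme weights, but only in the proof. The moment $E[UH_{t,1}(\delta)]$ is analytic on $\Delta_N$. As in [3, 20], if it is nonzero somewhere, it is nonzero almost everywhere.

## 4 Formal Results

Our main result needs neither stationarity nor a mixing condition.

**Theorem 1.** *Given A2, if $\Psi$ is transcendental and $N\ge N_0$, then the $N$-unit network is revealing.*

Let $\mathbb X:=K^{\{0,1,\ldots\}}$ be the space of pasts $x=(x_0,x_1,\ldots)$, with the product topology. Its continuous functions are the fading memory functionals of [6]. Write $H(x;\delta)$ for the state produced by $x$, and $H_1(x;\delta)$ for its first coordinate.

**Corollary 1.** *Under the conditions of Theorem 1, let $\delta_1,\delta_2,\ldots$ be IID with a Lebesgue density on $\Delta_N$. With probability one, the linear span of the functions $H_1(\cdot\,;\delta_j)$ is uniformly dense in $C(\mathbb X)$.*

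Thus a reservoir with a linear readout remains universal when it is split into unconnected blocks of one fixed size.

We next give the obstructions. A map is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Examples include polynomials, the ReLU, analytic algebraic functions on $\mathbb R$, and their compositions [5, Chapters 2 and 8].

**Theorem 2.** *(i) Let $F:\mathbb R^N\times\mathbb R^k\times\mathbb R^q\to\mathbb R^N$ be continuous and semialgebraic, let $X_t$ be IID uniform on $[0,1]^k$, and let $rk>q+2N+1$. There is a smooth function $\phi\not\equiv0$ on $[0,1]^{rk}$ such that*

$$E[\phi(X_t,\ldots,X_{t-r+1})\mid H_t]=0$$

*for every $\delta\in\mathbb R^q$ and every solution of $H_s=F(H_{s-1},X_s;\delta)$ in which $H_{t-r}$ is independent of $(X_t,\ldots,X_{t-r+1})$.*

*(ii) Given A2, let $N<k$ and let $X_t$ be IID uniform on the unit ball. Then $E[\det(X_t,\ldots,X_{t-k+1})\mid H_t(\delta)]=0$ for every $\delta\in\Delta_N$.*

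In each part, one alternative defeats all weights and all readouts at once. Let $N(r)$ be the least size of an $r$-revealing network.

**Theorem 3.** *Given A2, a revealing network of some finite size exists if and only if $\Psi$ is transcendental. More precisely:*

*(i) if $\Psi$ is transcendental, then $k\le N(r)\le N_0$ for all $r\ge k$;*

*(ii) if $\Psi$ is algebraic, then $\sqrt{r/6}\le N(r)\le Ck\sqrt r$ for all $r\ge1$, where $C$ is an absolute constant.*

To obtain a test, we add standard conditions.

**Assumption A3 (Estimation):** (i) The process is strictly stationary and ergodic, $Y_{t-1}$ is $\mathcal F_t$-measurable, and $\operatorname{var}(Y_t\mid\mathcal F_t)>0$ a.s.

(ii) $\Theta$ is a compact convex subset of a Euclidean space. The function $\Phi$ is measurable and twice continuously differentiable in $\theta$. The variable $Y_t$, and $\Phi(X_t,\cdot)$ with its first two derivatives, are dominated on $\Theta$ by a stationary $M_t$ with $E[M_t^4]<\infty$.

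(iii) $E[(Y_t-\Phi(X_t,\theta))^2]$ has a unique minimizer $\theta_*$, which is interior to $\Theta$. For $g_t:=\nabla_\theta\Phi(X_t,\theta_*)$, the matrix $E[g_tg_t']$ is nonsingular.

We compute the statistic as follows.

- Step 1: Obtain the nonlinear least squares estimator $\widehat\theta_n$ and its residuals $\widehat U_t$.
- Step 2: Draw $\delta$ once, independently of the data, from a density on $\Delta_N$.
- Step 3: Run (1) from a zero initial state, and let $\widetilde H_t$ be the first unit's output.
- Step 4: Regress $\widetilde H_t$ on $\nabla_\theta\Phi(X_t,\widehat\theta_n)$, and call the residuals $\widehat R_t$.
- Step 5: Compute $\mathcal W_n:=(\sum_{t=1}^n\widehat U_t\widetilde H_t)^2\big/\sum_{t=1}^n\widehat U_t^2\widehat R_t^2$.

Steps 2–5 take $O(n)$ operations.

**Theorem 4.** *Given A1–A3, let $\Psi$ be transcendental and $N\ge N_0$. For almost every $\delta\in\Delta_N$:*

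*(i) under $\mathcal H_0$, $\mathcal W_n\Rightarrow\chi^2_1$;*

*(ii) under $\mathcal H_1$, $\mathcal W_n/n$ converges almost surely to a positive constant.*

As in the feedforward theory, the exceptional set of weights depends on the DGP.

## 5 A Model Exercise

Cho and White [8] fit a first-order autoregression to the Gaussian process $Y_t=0.75Y_{t-1}-0.25Y_{t-2}+\varepsilon_t$. The model is correct for $E[Y_t\mid Y_{t-1}]$, so no hidden unit fed only by $Y_{t-1}$ is correlated with its errors. Take $X_t=\tanh(Y_{t-1})$ and six recurrent tanh units. By Theorem 4, the test rejects with probability tending to one. The same network size serves for any other omitted dynamics satisfying A3.

To see why linear filters fail, let $X_t$ be IID standard normal and $U:=X_tX_{t-3}-X_{t-1}X_{t-2}$. Then

$$E\Big[U\exp\Big(\mathrm i\sum_j w_jX_{t-j}\Big)\Big]=-(w_0w_3-w_1w_2)\,e^{-\|w\|^2/2}.$$

Hence $U$ is unpredictable from any single lag and from any geometric index $\sum_j a^jX_{t-j}$, $|a|<1$.

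More generally, a linear filter with $N$ states and scalar input has sensitivities $w_j=\xi'A^jB$. By the Cayley–Hamilton theorem, $\det(w_{i+j})_{i,j=0}^N=0$. Take IID uniform inputs on $[0,1]$ and $\phi:=\det(\partial_{i+j})_{i,j=0}^N\,\chi$, where $\chi\ne0$ is smooth with compact support in $(0,1)^{2N+1}$. The Fourier transform of $\phi$ vanishes at every such $w$, so $\phi$ is unpredictable from the state.

A linear filter therefore needs at least $r/2$ states to detect all dependence on $r$ lags, whatever its readout. Under A2 and with scalar input, the corresponding size is of order $\sqrt r$ for algebraic activations and at most eight for transcendental ones.

## 6 Conclusion

For bounded inputs and the activations in A2, a contractive recurrent network of fixed size reveals every dynamic misspecification exactly when its activation is transcendental. For transcendental sigmoids, the least size lies between $k$ and $k+5$.

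These are identification and consistency results. They give no lower bound on the detected moment, which can be very small for distant lags, and we report no finite-sample evidence. We do not determine the exact least size or treat periodic activations.

## A Proofs

Let $Sx:=(x_1,x_2,\ldots)$, so that $H(x)=\Psi(AH(Sx)+Bx_0+c)$. We use two elementary facts.

**(Z)** A real analytic function on a connected open set either vanishes identically or has a null, nowhere dense zero set.

**(L)** Let $h_\nu$ be the bounded solution of the scalar recursion $h_\nu(x)=F_\nu(h_\nu(Sx),x)$. Suppose the maps $F_\nu(\cdot,x)$ share a Lipschitz constant $\varrho<1$ and $F_\nu(0,x)$ is uniformly bounded. If $F_\nu(\cdot,S^jx)\to F(\cdot,S^jx)$ pointwise for every $j$, then $h_\nu(x)$ tends to the solution for $F$. This holds because truncating after $J$ steps causes an error $O(\varrho^J)$, uniformly in $\nu$.

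**Lemma A1.** *Given A2, $H(\cdot\,;\delta)$ is continuous on $\mathbb X$. For every finite signed Borel measure $\mu$ on $\mathbb X$, the map $\delta\mapsto\int H(x;\delta)\,d\mu(x)$ is real analytic on $\Delta_N$.*

*Proof.* Fix $\delta_0\in\Delta_N$ and its matrix $D$. Define $(T_\delta G)(x):=\Psi(AG(Sx)+Bx_0+c)$. In the norm $\sup_x\|DG(x)\|$, $T_{\delta_0}$ is a contraction on $C(\mathbb X;\mathbb R^N)$, with fixed point $H(\cdot\,;\delta_0)$.

The arguments of $\Psi$ at this fixed point lie in a compact interval. Extend $\Psi$ holomorphically to a thin convex neighborhood of that interval, on which $|\Psi'|$ exceeds $\kappa$ by as little as we please. For complex $\delta$ near $\delta_0$, $T_\delta$ then maps a small closed ball about $H(\cdot\,;\delta_0)$ in $C(\mathbb X;\mathbb C^N)$ into itself and is a uniform contraction there. Its iterates from the center are holomorphic in $\delta$ and converge uniformly in $(x,\delta)$. Integration against $\mu$ gives the result. ∎

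**Lemma A2.** *Let $f$ be real analytic on $\mathbb R$ and transcendental, with $f(0)=0$ and $f'(0)\ne0$. Put $v_{l+1}:=af(v_l)$. For every $p\ge0$, the functions $a,f'(v_0),\ldots,f'(v_p)$ of $(a,v_0)\in\mathbb R^2$ are algebraically independent over $\mathbb R$.*

*Proof.* The derivative $f'$ is not constant. At least one of the pairs $(f,f')$ and $(\mathrm{id},f')$ is algebraically independent. Otherwise both $f$ and $\mathrm{id}$ would be algebraic over $\mathbb R(f')$. The field $\mathbb R(\mathrm{id},f,f')$ would then have transcendence degree one, making $f$ algebraic.

Let $\varphi\in\{f,\mathrm{id}\}$ be such that $(\varphi,f')$ is independent. Suppose that finitely many functions $G_j(t,s)=\sum_{l,i}g_{j,l,i}t^ls^i$, analytic near the origin, satisfy

$$\sum_jf'(v)^jG_j(t,t\varphi(v))=0\tag{2}$$

for small $t\neq0$ and small $v$. The coefficient of $t^l$ gives the polynomial identity $\sum_j\sum_{i\le l}g_{j,l-i,i}f'(v)^j\varphi(v)^i=0$. Independence forces every $G_j$ to vanish.

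We now use induction on $p$. The case $p=0$ holds because $f'$ is not constant. Let $p\ge1$ and suppose $P(a,f'(v_0),\ldots,f'(v_p))\equiv0$ for a polynomial $P(a,T_0,\ldots,T_p)$.

If $\varphi=f$, write $P=\sum_jT_0^jP_j(a,T_1,\ldots,T_p)$. Let $G_j(a,s):=P_j(a,f'(v_1),\ldots,f'(v_p))$, with the orbit started at $v_1=s$. Since $v_1=af(v_0)$, the assumed identity has the form (2). Hence $G_j\equiv0$, and the induction hypothesis gives $P_j=0$.

If $\varphi=\mathrm{id}$, write $P=\sum_jT_p^jP_j(a,T_0,\ldots,T_{p-1})$ and run the orbit backward. Let $\psi$ be the local inverse of $f$ at zero. Define $V_{p-1}(t,s):=\psi(s)$ and $V_l:=\psi(tV_{l+1})$ for $l<p-1$. For small $t\ne0$ and small $v$, the choices $a=1/t$, $v_p=v$, and $v_l=V_l(t,tv)$ give an orbit. Thus (2) holds with

$$G_j(t,s):=t^{\deg P}P_j\big(1/t,f'(V_0),\ldots,f'(V_{p-1})\big),$$

and so $G_j\equiv0$. The points $(1/t,V_0(t,s))$ cover an open set. By (Z) and the induction hypothesis, $P_j=0$. ∎

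Given a finite signed measure $\mu$, call a Borel map $F$ from $\mathbb X$ to a Euclidean space *null* if $\int g(F)\,d\mu=0$ for all bounded Borel $g$. Borel functions of null maps are null. So are $|\mu|$-a.e. limits of null maps, because bounded continuous functions determine a signed measure.

**Lemma A3.** *Given A2, let $\Psi$ be transcendental. If $H(\cdot\,;\delta)$ is null for every $\delta\in\Delta_{N_0-1}$, then $\mu=0$.*

*Proof.* Subtracting a constant from $\Psi$ only translates the state and changes the biases, so assume $\Psi(-\infty)=0$. Choose $u_*$ with $\Psi(u_*)\Psi'(u_*)\ne0$. Put $h_*:=\Psi(u_*)$ and $f(v):=\Psi(u_*+v)-h_*$.

*Step 1: an index that separates shifts.* Let $y(x)=f(ay(Sx)+b'x_0)$ with $\kappa|a|<1$. This is the state of one unit, minus $h_*$. For $x\ne\tilde x$, the difference $y(x)-y(\tilde x)$ is analytic in $(a,b)$ by Lemma A1. Its gradient in $b$ at $b=0$ is

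$$f'(0)\sum_{j\ge0}(af'(0))^j(x_j-\tilde x_j),$$

which does not vanish for all $a$. By (Z) and Fubini's theorem, we can fix $(a,b)$ such that, for $|\mu|$-a.e. $x$,

$$y(S^ix)\ne y(S^jx)\quad\text{whenever}\quad S^ix\ne S^jx.\tag{3}$$

Since $y(x)$ is a function of $p(x):=(x_0,y(Sx))$, the map $p$ also has property (3). By Fubini's theorem again, so does $u:=\beta'p$ for almost every $\beta\in\mathbb R^{k+1}$. Fix such a $\beta$.

*Step 2: a marker and a restart.* Let $I=(\tau_1,\tau_2)$, where neither endpoint is an atom of any $u\circ S^j$ under $|\mu|$. Only countably many endpoints are excluded. Put $e(x):=1\{u(x)\in I\}$.

Because $u(x)$ is affine in the previous state and current input, $\Psi(M(u(x)-\tau_1))$ and $\Psi(M(u(x)-\tau_2))$ are valid units. In case (a), their difference divided by $\Psi(+\infty)$ is a uniformly bounded function $e_M(x)$. It tends to $e(x)$ as $M\to\infty$, unless $u(x)$ is an endpoint. In case (b), use the bounded function $\Psi(\cdot+1)-\Psi(\cdot)$ in the same way, which takes four units.

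Add one *gate* $z$ and $k$ *carriers* $h_i$:

$$z(x)=\Psi\big(u_*+\epsilon\omega'x_0-L(1-e_M(Sx))\big),$$

$$h_i(x)=\Psi\big(u_*+a_i(h_i(Sx)-h_*)+\gamma_iz(Sx)+\epsilon x_{0,i}-Le_M(Sx)\big),$$

where $\kappa|a_i|<1$ and $\omega\in\mathbb R^k$. The network has $N_0-1$ units and a triangular matrix $A$, so its state is null. Let $M\to\infty$ and then $L\to\infty$. By (L), the solution $(z^\epsilon,h^\epsilon)$ of

$$\begin{aligned}z(x)&=e(Sx)\,\Psi(u_*+\epsilon\omega'x_0),\\ h_i(x)&=(1-e(Sx))\,\Psi\big(u_*+a_i(h_i(Sx)-h_*)+\gamma_iz(Sx)+\epsilon x_{0,i}\big)\end{aligned}\tag{4}$$

is null.

*Step 3: the inputs since the last marker.* For $m\ge1$, let

$$E_m:=\{x:\ e(S^mx)=1,\ e(S^jx)=0\text{ for }1\le j<m\},$$

and let $E_\infty$ be the complement of their union. We show that

$$\int_{E_m}F(x_0,\ldots,x_{m-1})\,d\mu=0\quad\text{for all continuous }F.\tag{5}$$

Let $m\ge2$. Put $v_{i,0}:=(\gamma_i-a_i)h_*$ and $v_{i,l+1}:=a_if(v_{i,l})$. Since $h_*\ne0$, we may use $(a_i,v_{i,0})$ as the parameters of carrier $i$. At $\epsilon=0$, (4) gives $h_i^0=0$ on $E_1$, $h_i^0=h_*$ on $E_\infty$, and

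$$h_i^0=h_*+f(v_{i,j-2})\quad\text{on }E_j,\quad 2\le j<\infty.$$

The functions $f(v_{1,l})$ of $(a_1,v_{1,0})$ are nonconstant and pairwise distinct, because their derivatives in $v_{1,0}$ at zero are $f'(0)^{l+1}a_1^l$. Hence, for almost all parameter values, $h^0$ takes its value $\bar h$ on $E_m$ nowhere else.

For bounded continuous $g$, the function

$$1\{\|h^\epsilon-\bar h\|\le\sqrt\epsilon\}\;g\Big(\epsilon^{-1}\sum_i(h_i^\epsilon-\bar h_i)\Big)$$

has zero $\mu$-integral. As $\epsilon\downarrow0$, it tends pointwise to $1_{E_m}g(\ell)$. By the chain rule,

$$\ell(x)=\sum_{i=1}^k\sum_{j=0}^{m-2}w_{i,j}x_{j,i}+s\,\omega'x_{m-1},\qquad w_{i,j}:=a_i^j\prod_{l=m-2-j}^{m-2}f'(v_{i,l}),\tag{6}$$

where $s:=f'(0)\sum_i\gamma_iw_{i,m-2}$. When all $v_{i,0}=0$, we have $s=f'(0)^m\sum_ia_i^{m-1}$. Thus $s\ne0$ for almost all parameter values, and we may replace $\omega$ by $\omega/s$.

Since $\ell$ is bounded, we can choose $g$ to equal a power on its range. For every integer $d\ge0$, the polynomial

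$$Q_d(w,\omega):=\int_{E_m}\Big(\sum_{i,j}w_{i,j}x_{j,i}+\omega'x_{m-1}\Big)^dd\mu$$

therefore vanishes for all $\omega$ when $w$ is given by (6). This holds for almost all admissible parameters, and hence by (Z) for all real $(a_i,v_{i,0})$.

For each $i$, distinct monomials in $w_{i,0},\ldots,w_{i,m-2}$ are distinct monomials in $a_i,f'(v_{i,0}),\ldots,f'(v_{i,m-2})$. By Lemma A2, these $w_{i,j}$ are algebraically independent. The carriers have separate parameters, so applying this one carrier at a time shows that $Q_d$ is the zero polynomial. All monomials in $x_0,\ldots,x_{m-1}$ thus integrate to zero over $E_m$, which proves (5).

For $m=1$, use $z^\epsilon$ in place of $h^\epsilon$. Here $z^0=h_*1_{E_1}$, and the same limit gives $\ell=f'(0)\omega'x_0$.

*Step 4: removing the marker.* Define

$$G_m:=\{x:\ S^mx\ne S^jx\text{ for }1\le j<m\}.$$

Partition the range of $u$ into short intervals with admissible endpoints. For each interval $I$, multiply (5) by $\exp(\mathrm i\tau_I)$, where $\tau_I$ is its midpoint, and sum over $I$.

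For almost every $x$, only the interval containing $u(S^mx)$ can contribute. It contributes exactly when it contains no $u(S^jx)$ with $1\le j<m$. By Step 1, the indicator of this event tends to $1_{G_m}(x)$ as the mesh tends to zero. Dominated convergence gives

$$\int_{G_m}F(x_0,\ldots,x_{m-1})\exp\big(\mathrm i\beta'p(S^mx)\big)\,d\mu=0.$$

This holds for almost every $\beta$, and by continuity for every $\beta$. By uniqueness of Fourier transforms, the map

$$q_m(x):=(x_0,\ldots,x_m,y(S^{m+1}x))$$

is null for the restriction of $\mu$ to $G_m$.

*Step 5: exhausting the space.* We have $G_1=\mathbb X$ and $G_{m+1}\subset G_m$. A continuous function of finitely many coordinates has zero integral over $G_m$ for all large $m$. Hence $\mu$ vanishes on $\bigcap_mG_m$.

The remaining points lie in the sets

$$Z_{m,j}:=\{x\in G_m:\ S^{m+1}x=S^jx\},\qquad1\le j\le m.$$

The vector $q_m(x)$ determines $y(S^jx)$ for every $j\le m+1$. By (3), membership in $Z_{m,j}$ is therefore determined by $q_m(x)$, almost everywhere on $G_m$. On $Z_{m,j}$, the sequence $x$ consists of $x_0,\ldots,x_{j-1}$ followed by repetitions of $x_j,\ldots,x_m$, so it too is determined by $q_m(x)$.

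Thus, for any $F\in C(\mathbb X)$, the function $F1_{Z_{m,j}}$ agrees almost everywhere on $G_m$ with a bounded Borel function of $q_m$. Its integral is zero by Step 4. So $\mu$ vanishes on every $Z_{m,j}$, and $\mu=0$. ∎

*Proof of Theorem 1.* Let $\mu\ne0$ be a finite signed measure on $\mathbb X$, and put $J(\delta):=\int H_1(x;\delta)\,d\mu$. We show that the zero set of $J$ is null and nowhere dense. By Lemma A1 and (Z), it suffices to rule out $J\equiv0$.

Suppose $J\equiv0$. Let units $2,\ldots,N_0$ form an arbitrary network in $\Delta_{N_0-1}$, with state $\bar H$. Let unit 1 read their previous state and the current input, and disconnect any other units. After diagonal rescaling, this network is seen to belong to $\Delta_N$. Hence

$$\int\Psi\big(c+a'\bar H(Sx)+b'x_0\big)\,d\mu=0\quad\text{for all }a,b,c.$$

Differentiate repeatedly at $(a,b)=0$. No derivative of $\Psi$ vanishes identically, so every polynomial in $(\bar H(Sx),x_0)$ integrates to zero.

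For a polynomial $g$, let $\mu_g$ be the image of $g(x_0)\,d\mu(x)$ under $S$. Since $\bar H$ is bounded, it is null for $\mu_g$. Lemma A3 gives $\mu_g=0$ for every $g$. Thus $\mu=0$, a contradiction.

Finally, take $\mu(\cdot):=E[U1\{(X_t,X_{t-1},\ldots)\in\cdot\,\}]$. This measure is nonzero exactly when $E[U\mid\mathcal F_t]$ is not almost surely zero. ∎

*Proof of Corollary 1.* Almost surely, the draws are dense in the support of their distribution, which has positive Lebesgue measure. On this event, if a signed measure $\mu$ annihilates every $H_1(\cdot\,;\delta_j)$, then $J$ vanishes on that support. The preceding proof gives $\mu=0$. The Hahn–Banach and Riesz representation theorems give density. ∎

*Proof of Theorem 2.* (i) We construct a differential operator that is free of the weights. The counting device follows Lipshitz [19] and Zeilberger [22], and the use of powers of a polynomial follows Bernstein [1].

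Let $G(x,v)$ be the state after $r$ steps, where now $x\in\mathbb R^{rk}$ lists the inputs and $v\in\mathbb R^{q+N}$ lists the weights and initial state. The map $G$ is continuous and semialgebraic. Each coordinate therefore satisfies a nonzero polynomial equation with coefficients in $\mathbb R[x,v]$, which we take to be square-free [5, Chapter 2].

Let $\Pi_0$ be the product of the discriminants and leading coefficients of these equations. On $\{\Pi_0\ne0\}$, $G$ is analytic by the implicit function theorem. This set has finitely many connected components [5, Section 2.4].

On each component, the coordinates of $G$ generate a finite extension of the field $\mathbb R(x,v)$. It is closed under differentiation and has a basis $b_1=1,b_2,\ldots$ consisting of monomials in those coordinates. Choose a nonzero polynomial multiple $\Pi$ of $\Pi_0$ such that, on every component, all $\Pi\,\partial_lb_i$ and $\Pi\,b_i\partial_lG_j$ are combinations of the basis with polynomial coefficients. Here $\partial_l:=\partial/\partial x_l$.

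For $\xi\in\mathbb R^N$ and $\lambda>0$, put $g:=|\Pi|^\lambda\exp(\xi'G)$. Induction on $|\alpha|$ shows that, on each component and where $\Pi\ne0$,

$$\partial^\alpha g=g\,\Pi^{-|\alpha|}\sum_iR_{\alpha,i}\,b_i.\tag{7}$$

Here $R_{\alpha,i}$ is a polynomial in $(x,v,\xi,\lambda)$ of degree $O(|\alpha|)$.

Consider the equations $\sum_{|\alpha|\le d}p_\alpha\Pi^{d-|\alpha|}R_{\alpha,i}=0$, for all components and all $i$, in unknowns $p_\alpha\in\mathbb R(x)$. Matching monomials in $(v,\xi,\lambda)$ gives $O(d^{q+2N+1})$ homogeneous linear equations in $\binom{d+rk}{rk}$ unknowns. For large $d$ there is a nonzero solution. Clearing denominators gives a nonzero operator $P:=\sum_\alpha p_\alpha(x)\partial^\alpha$ with polynomial coefficients, independent of $(v,\xi,\lambda)$, such that $Pg=0$ wherever $\Pi\ne0$.

Fix $(v,\xi)$ and let $\lambda>d+1$. The $b_i$ are locally bounded, so (7) gives $\partial^\alpha g=O(|\Pi|^{\lambda-|\alpha|})$ locally. Thus $g$ is $d$ times continuously differentiable in $x$, with those derivatives vanishing where $\Pi=0$. Hence $Pg=0$ everywhere.

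Choose $\chi\in C_c^\infty((0,1)^{rk})$ such that $\phi:=P^*\chi\not\equiv0$, where $P^*$ is the formal adjoint. Integration by parts gives

$$\int\phi(x)\,|\Pi(x,v)|^\lambda e^{\xi'G(x,v)}\,dx=0.$$

The left side is holomorphic for $\operatorname{Re}\lambda>0$, so it vanishes there. If $\Pi(\cdot,v)\not\equiv0$, letting $\lambda\downarrow0$ gives $\int\phi\,e^{\xi'G}dx=0$. Such $v$ are dense, so continuity extends this to all $v$.

The image of $\phi(x)\,dx$ under $G(\cdot,v)$ is therefore zero for every $v$. Conditioning on $H_{t-r}$ proves (i).

(ii) Since $N<k$, $B$ has a unit null vector $\eta$. Apply the reflection $I-2\eta\eta'$ to every input. This preserves the law of the process and every $BX_s$, and hence preserves $H_t$. It changes the sign of the determinant. ∎

*Proof of Theorem 3.* Part (i) follows from Theorems 1 and 2(ii). If $\Psi$ is algebraic, Theorem 2(i) applies with $q=N^2+Nk+N$. An $r$-revealing network must then satisfy

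$$rk\le N^2+Nk+3N+1\le6kN^2.$$

This proves the lower bound in (ii) and, with Theorem 1, the stated equivalence.

For the upper bound, note that Lemma A3 uses transcendence only to prove (5) for $m\ge2$. We prove (5) for $2\le m\le r$ by adding $O(k\sqrt r)$ control units, connected in triangular order, that feed the carriers.

The first control unit is a second gate with $\omega=0$. Every other control unit receives the restart term $-Le_M(Sx)$ and otherwise reads only control units. After the limits in Step 2, the control state is constant on each $E_j$, $j<\infty$, and does not depend on $\epsilon$. Call $j$ the *age*. A chain of three units following the gate makes the indicators of ages $1,\ldots,4$ affine functions of the control state.

Add a *clock*: a carrier with $\epsilon=0$, fed by the second gate. Take $|\Psi'(u_*)|$ close to $\kappa$, then $\rho:=af'(0)<1$ close to one, and then $v_0\ne0$ small. Since $f(v_l)=f'(0)\rho^lv_0(1+o(1))$, an affine function of the clock is within $1/4$ of $j$ at all ages $2\le j\le r$. As in Step 3, a generic such choice also lets the clock identify $E_m$.

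Put $b:=\lceil\sqrt r\rceil$, $P(j):=\lfloor j/b\rfloor$, and $Q(j):=j-bP(j)$. With large weights, one unit (two in case (b)) approximates a threshold of an affine function of the previous state. In this limit, the following hold for ages $j\le r$.

1. From age 3, $O(b)$ thresholds of the previous clock make every function of $P(j+2)$, and every function of $P(j+3)$, affine in the current state.
2. Consequently $Q(j+3)$ is within $1/4$ of an affine function of that state. From age 4, $O(b)$ further thresholds make every function of $Q(j+2)$ affine in the current state.
3. From age 5, we can give $b$ further units the arguments $W_{P(j+1),\iota}-L'1\{Q(j+1)\ne\iota\}$, for $\iota=0,\ldots,b-1$ and an arbitrary array $W$. As $L'\to\infty$, their sum tends to $\Psi(W_{P(j+1),Q(j+1)})$.

Feeding this sum to a carrier adds $\Psi(W_{P(j),Q(j)})$ to its argument at each age $j\ge6$. These numbers range independently over an interval. The four age indicators allow its arguments at ages $2,\ldots,5$ to be set freely. Use a separate bank of $b$ units for each carrier.

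Formula (6) still holds, with $u_*+v_{i,l}$ now denoting the argument of carrier $i$ at age $l+2$ when $\epsilon=0$. Fix $a_i\ne0$ and $\gamma=(1,0,\ldots,0)$. The closure of the set of attainable arrays $(v_{i,l})$ contains an open set. Since $f'$ is not constant, so does the closure of the set of attainable $(w,s\omega)$. Thus every $Q_d$ vanishes, and (5) follows.

Steps 4 and 5, for $m\le r$, now show that $\mu$ vanishes outside $G_r$ and that its marginal on the first $r$ coordinates is zero. Add an output unit and argue as in Theorem 1. That argument needs only that $\Psi$ is not a polynomial, which A2 implies. The resulting network is $r$-revealing. ∎

*Proof of Theorem 4.* Write $U_t(\theta):=Y_t-\Phi(X_t,\theta)$ and $U_t:=U_t(\theta_*)$. Let $R_t:=H_{t,1}-\pi'g_t$ be the residual from the population regression of $H_{t,1}$ on $g_t$, and put $\sigma^2:=E[U_t^2R_t^2]$.

The innovations $Y_{t-j}-E[Y_{t-j}\mid\mathcal F_{t-j}]$, $j\ge1$, are nonzero and orthogonal. Hence $L^2(\mathcal F_t)$ is infinite dimensional and contains some $V\ne0$ orthogonal to $g_t$. By Theorem 1, $E[VH_{t,1}]\ne0$ for almost every $\delta$. For these $\delta$, $R_t$ is not almost surely zero, and A3(i) gives $\sigma^2>0$.

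By contraction, $|\widetilde H_t-H_{t,1}|\le C\varrho^t$ for some $\varrho<1$, so initialization does not affect the limits below. The uniform ergodic theorem gives $\widehat\theta_n\to\theta_*$ and

$$n^{-1}\sum\widehat U_t\widetilde H_t\to E[U_tH_{t,1}],\qquad n^{-1}\sum\widehat U_t^2\widehat R_t^2\to\sigma^2\quad\text{a.s.}$$

Under $\mathcal H_1$, the first limit is nonzero for almost every $\delta$ by Theorem 1. This proves (ii).

Under $\mathcal H_0$, $U_tg_t$ and $U_tR_t$ are stationary ergodic martingale differences. Expanding the normal equations gives $\sqrt n(\widehat\theta_n-\theta_*)=O_{\mathbb P}(1)$. Put

$$\psi_t(\theta):=U_t(\theta)\big(H_{t,1}-\pi'\nabla_\theta\Phi(X_t,\theta)\big).$$

Then $E[\nabla_\theta\psi_t(\theta_*)]=0$, because $E[g_tR_t]=0$ and $E[U_t\mid\mathcal F_t]=0$. The normal equations and the mean value theorem give

$$n^{-1/2}\sum\widehat U_t\widetilde H_t=n^{-1/2}\sum\psi_t(\widehat\theta_n)+o_{\mathbb P}(1)=n^{-1/2}\sum U_tR_t+o_{\mathbb P}(1).$$

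The central limit theorem for square-integrable stationary ergodic martingale differences [4] gives the limit $N(0,\sigma^2)$. This proves (i). ∎
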